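\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{{\cal H}}
\newcommand{\OU}{{\cal A}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\WAIC}{{\rm WAIC}}
\newcommand{\ve}{\varepsilon}

\title{Bayesian Cross Validation and WAIC for Predictive Prior Design in Singular Asymptotic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regular statistical model, a change of prior shifts the cross validation (CV), the widely applicable information criterion (WAIC) and the average generalization loss by asymptotically the same nonrandom amount of order $1/n^2$. Watanabe proved this in 2015 and left the singular case open. We derive the corresponding formula without regularity. It expresses the effect of the prior through the Ornstein--Uhlenbeck operator, at whichever order $n^{-1-a}(\log n)^b$ that effect appears.

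Three consequences follow. First, the effects of the prior on CV and on WAIC agree to higher order in singular models too, and in regular models they differ by only $O_p(1/n^4)$. Second, the regular formula fails for some prior whenever the limiting posterior is not normal. Third, we determine exactly when tuning by CV or WAIC is worse, at order $1/n$, than every fixed candidate prior. We also show that a leave-many-out criterion avoids this loss when a finite family has a strictly best candidate.
\end{abstract}

\begin{keywords}
Hyperparameter, Cross validation, WAIC, Singular model, Ornstein--Uhlenbeck operator
\end{keywords}

\section{Introduction}

A prior is often chosen by minimizing CV or WAIC, in the hope of making the average generalization loss small. \citet{W2015} justified this practice for regular models. If $\Delta$ denotes the change caused by replacing one prior with another, his Theorem 1 gives a constant ${\cal M}$ such that
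\begin{equation}\label{eq:regular}
n^2\Delta\CV\to{\cal M},\qquad n^2\Delta\WAIC\to{\cal M},\qquad n^2\EE[\Delta G]\to{\cal M},
\end{equation}
together with $\CV-\WAIC=O_p(n^{-3})$ and $\Delta G=O_p(n^{-3/2})$ for the random generalization loss $G$. That paper ends by asking for a theory of singular models, such as neural networks and matrix factorizations. The later treatment of prior optimization in \citet{W2023} also assumes regularity.

For singular models the terms of order $1/n$ are known \citep{W2009,W2010,W2018}. In particular, $\CV-\WAIC=O_p(n^{-2})$, and the generalization and cross validation errors add up to $2\lambda/n+o_p(1/n)$. The constant $\lambda$ is the same for all positive priors, so these terms cannot rank such priors by average loss. Recently \citet{Kariya} found corrections of order $1/\log n$ to the expected WAIC penalty for two-component mixtures and product models. We know of no general theory of the effect of the prior beyond order $1/n$. Three problems have to be solved.

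The first is to find the size and the form of this effect. Theorem 1 does so for CV, WAIC and $G$, whether or not the model is regular and whether or not it contains the true distribution.

The second concerns averages, which in singular models cannot always be taken term by term. Theorem 2 gives a formula of arbitrary accuracy for $\EE[\Delta G]$, and a geometric condition under which termwise averaging is valid.

The third is whether CV and WAIC still choose a good prior. Theorem 3 delimits the validity of eq.(\ref{eq:regular}) and sharpens the regular theory. Theorem 4 gives the price of tuning by CV or WAIC, and a remedy.

Sections 2 and 3 contain the definitions and the results, and Section 4 works out two examples. Lemmas and theorems are proved in Sections 5 and 6. Section 7 discusses the assumptions, and Section 8 concludes.

\section{Basic Definitions in Bayesian Statistical Learning}

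Let $X,X_1,X_2,\ldots$ be independent with density $q(x)$, and let $p(x|w)$, $w\in W\subset\RR^d$, be a model. For a prior $\varphi$, not necessarily normalized, $\EE_\varphi[\;]$ is the average under the posterior, which is proportional to $\varphi(w)\prod_{i=1}^np(X_i|w)$. Put
\[
F_\varphi(\alpha)=\frac1n\sum_{i=1}^n\log\EE_\varphi[p(X_i|w)^\alpha].
\]
The leave-one-out cross validation, WAIC and the random generalization loss are
\begin{align*}
\CV(\varphi)&=F_\varphi(-1),\\
\WAIC(\varphi)&=-F_\varphi(1)+F_\varphi''(0),\\
G(\varphi)&=-\int q(x)\log\EE_\varphi[p(x|w)]\,dx.
\end{align*}
We write $G_n$ when the sample size matters. A reference prior $\varphi_0$ is fixed, and $\Delta G=G(\varphi)-G(\varphi_0)$. The differences $\Delta\CV$ and $\Delta\WAIC$ are defined in the same way.

Let $w_0$ minimize $-\EE[\log p(X|w)]$ over $W$, with a finite minimum. Define
\[
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=\EE[f(X,w)],\qquad Y(w)=K(w)-f(X,w).
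\]
The random function $Y_i$ is obtained from $X_i$ as $Y$ is from $X$. The empirical process is $\xi_n=n^{-1/2}\sum_{i=1}^nY_i$.

\section{Main Results}

\subsection{Definitions and Conditions}

\noindent{\bf Fundamental Conditions.} Let $U\subset\RR^d$ be bounded and open.\\
(1) ({\bf Parameter Set}) $W\subset U$ is compact, is the closure of its interior, and is defined by finitely many inequalities $\pi_j\ge0$ with $\pi_j$ real analytic on $U$.\\
(2) ({\bf Smoothness}) The priors are positive and $C^\infty$ near $W$. The function $f(x,\cdot)$ is $C^\infty$ on $U$, and $\sup_U|\partial_w^\beta f(X,w)|$ has all moments for each multi-index $\beta$.\\
(3) ({\bf Average Loss}) Either $K$ is real analytic on $U$ and vanishes identically on no open set, or the model is {\it regular}. The latter means that $w_0$ is the only zero of $K$ in $W$, that it is interior, and that $\nabla^2K(w_0)$ is positive definite.\\
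(4) ({\bf Relatively Finite Variance}) $\EE[f(X,w)^2]\le CK(w)$ on $W$.

\vskip3mm
Condition (4) is the usual one in singular learning theory \citep{W2018}, and is automatic for regular models. The letter $C$ denotes constants that may change from line to line.

\vskip3mm\noindent{\bf Notations.}
Consider the separable Hilbert space of functions on $U$ with the norm
\[
\|\eta\|^2=\sum_{r\ge1}c_r\|\eta\|_{H^r(U)}^2,\qquad
c_r=\frac{2^{-r}}{1+(\EE\|Y\|_{H^r(U)}^{2r})^{1/r}},
\]
where $H^r$ is the Sobolev space. This norm dominates every $C^r$ norm near $W$, and $\|Y\|$ has all moments by Minkowski's inequality. Let $\HH$ be the smallest closed subspace that contains $Y$ almost surely.

All moments of $\|\xi_n\|$ are bounded in $n$. By the central limit theorem, $\xi_n$ converges in law to a centered Gaussian element $\xi$ whose support is the whole of $\HH$. Let $D$ denote differentiation on $\HH$, and write $D^jF[Y^j]$ for $D^jF[Y,\ldots,Y]$. The Ornstein--Uhlenbeck operator is
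\[
\OU F(\eta)=\tfrac12\EE_Y\,D^2F(\eta)[Y^2]-\tfrac12DF(\eta)[\eta].
\]

\noindent{\bf Definition.} (Mathematical Relation between Priors)
For $t>0$ and $\eta\in\HH$, put
\[
Z_\varphi(t,\eta)=\int_We^{-tK(w)+\sqrt t\,\eta(w)}\varphi(w)dw,\qquad
R(t,\eta)=\log\frac{Z_\varphi(t,\eta)}{Z_{\varphi_0}(t,\eta)}.
\]
Let $c=\lim_{t\to\infty}R(t,0)$. If $\sqrt t\,(R(t,\cdot)-c)$ converges pointwise to a continuous linear functional, call it $\ell$. Otherwise put $\ell=0$. The relation between $\varphi$ and $\varphi_0$ is
\[
\Psi(t,\eta)=R(t,\eta)-c-\ell(\eta)/\sqrt t.
\]
The two subtracted terms will turn out to have no effect on CV or WAIC.

\vskip3mm\noindent{\bf Definition.} (Directions)
The real log canonical threshold $\lambda$ and its multiplicity $m$ are defined by $Z_\varphi(t,0)\asymp t^{-\lambda}(\log t)^{m-1}$. For $K(w)>0$, define $e(w)\in\HH$ by
\[
\langle e(w),\eta\rangle=\eta(w)/\sqrt{K(w)}.
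\]
Let ${\cal D}$ be the set of limit points of $e(w)$ as $K(w)\to0$. Let $\nu_\varphi$ be the limit, as $t\to\infty$, of the law of $e(w)$ under the density proportional to $e^{-tK}\varphi$. Put $v_\varphi=\sqrt s\,e$, where $e$ has law $\nu_\varphi$ and $s$ is an independent gamma variable with shape $\lambda$ and scale one.

The limits in these definitions exist by Lemma 2. The law of $v_\varphi$ is Watanabe's renormalized posterior at $\eta=0$, regarded as a distribution on $\HH$. Some of our statements use one more condition.

\vskip3mm\noindent
(F) ({\bf Full Support}) The support of $\nu_{\varphi_0}$ is ${\cal D}$.
\vskip3mm

This condition does not depend on the prior, because $\varphi/\varphi_0$ is bounded above and below. It holds in regular models and in both examples of Section 4.

\subsection{Main Theorem}

\begin{Theorem}
Assume (1)--(4). There are smooth functions $\psi_i$ on $\HH$ and scales $\ve_i(t)=t^{-a_i}(\log t)^{b_i}$, with rational $a_i\ge0$, integer $b_i$, $\ve_0=O(1)$ and $\ve_{i+1}=o(\ve_i)$, such that
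\begin{equation}\label{eq:Psi}
\Psi(t,\eta)\sim\sum_{i\ge0}\ve_i(t)\psi_i(\eta).
\end{equation}
If $m=1$ then $a_i\to\infty$, and if $m\ge2$ then $\ve_i=\ve_0/(\log t)^i$. Either $\psi_0\not\equiv0$, or all $\psi_i$ vanish and $a_0$ can be taken arbitrarily large.

For every $I\ge1$, with $r_n=\ve_I(n)+\ve_0(n)/\sqrt n$,
\begin{align}
n\Delta\CV&=\sum_{i<I}\ve_i(n)\Bigl(a_i-\frac{b_i}{\log n}+\OU\Bigr)\psi_i(\xi_n)+O_p(r_n),\label{eq:CV}\\
n\Delta G&=\sum_{i<I}\ve_i(n)\Bigl(a_i-\frac{b_i}{\log n}-\OU\Bigr)\psi_i(\xi_n)
+\frac{\sqrt n\,\ell(\xi_n)}{n+1}+O_p(r_n).\label{eq:G}
\end{align}
Equation (\ref{eq:CV}) also holds for WAIC. More precisely,
\begin{equation}\label{eq:CW}
\Delta\CV-\Delta\WAIC=\frac{\ve_0(n)}{12n^2}\bigl\{\EE_YD^4\psi_0(\xi_n)[Y^4]+o_p(1)\bigr\}.
\end{equation}
Under (F), all remainders have the stated order in $L^p$ for every $p<\infty$.
\end{Theorem}

\begin{Theorem}
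Assume (1)--(4). There are linear functionals $\Lambda_j$, depending only on the law of $Y$, with $\Lambda_0F=\EE[F(\xi)]$, such that the following hold for all $I,J\ge1$.\\
(a) With $A(t)=\sum_{j<J}t^{-j/2}\Lambda_j\Psi(t,\cdot)$,
\begin{equation}\label{eq:EG}
\EE[\Delta G]=A(n)-A(n+1)+O(n^{-J/2}).
\end{equation}
(b) Under (F), one may replace $\Psi$ by $\sum_{i<I}\ve_i\psi_i$ in the definition of $A$, at the cost of $O(\ve_I(n)/n)$ in eq.(\ref{eq:EG}). In particular,
\begin{equation}\label{eq:EG2}
n\EE[\Delta G]=\sum_{i<I}\ve_i(n)\Bigl(a_i-\frac{b_i}{\log n}\Bigr)\EE[\psi_i(\xi)]+O(r_n).
\end{equation}
Equation (\ref{eq:EG2}) also holds for $\EE[\Delta\CV]$ and $\EE[\Delta\WAIC]$.
\end{Theorem}

These formulas explain eq.(\ref{eq:regular}). In a regular model $t\Psi$ tends to a function $\psi$ which is a quadratic form plus a constant. For such a function $(1+\OU)\psi$ is the constant $\EE[\psi(\xi)]$, so the randomness in eq.(\ref{eq:CV}) cancels. The next theorem shows how special this cancellation is.

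\begin{Theorem}
Assume (1)--(4).\\
(a) Under (F), $n^2\Delta\CV$ converges in probability to a constant ${\cal M}$ if and only if $t\Psi(t,\cdot)$ converges pointwise to a quadratic form plus a constant. In that case ${\cal M}=\EE[\psi(\xi)]$, where $\psi$ is the limit, and all of eq.(\ref{eq:regular}) holds.\\
(b) If $v_{\varphi_0}$ is not Gaussian, then there is a prior $\varphi$ for which $n^{3/2}\Delta\CV$ and $n^{3/2}\Delta\WAIC$ converge in law to a nonconstant random variable.\\
(c) Regular models satisfy the condition in (a). For such a model and small $y\in\HH$, let $w(y)$ minimize $K-y$ and put $\theta_0(y)=\log(\varphi/\varphi_0)(w(y))$. Then, in probability,
\begin{align}
&n^4(\Delta\CV-\Delta\WAIC)\nonumber\\
&\qquad\to\EE\Bigl[3D^2\theta_0(0)[Y^2]-D^3\theta_0(0)[Y^3]+\tfrac1{12}D^4\theta_0(0)[Y^4]\Bigr].\label{eq:n4}
\end{align}
\end{Theorem}

Part (c) improves the bound $O_p(n^{-3})$ that follows from \citet{W2015}, and its order is sharp. For the model ${\cal N}(w,1)$ with $q={\cal N}(0,1)$ and $\varphi/\varphi_0=e^{-\gamma w^2/2}$, the limit is $-3\gamma$.

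The last theorem treats a prior chosen from the same sample that is used for prediction.

\begin{Theorem}
Assume (1)--(4). Let ${\cal F}$ be a family of positive priors that is compact in the $C^\infty$ topology.\\
(a) Let $\hat\varphi$ be a measurable minimizer of CV or of WAIC over ${\cal F}$. There is a constant $\Gamma\ge0$ such that, for every fixed $\varphi\in{\cal F}$,
\begin{equation}\label{eq:price}
\EE[G(\hat\varphi)]=\EE[G(\varphi)]+\frac{\Gamma}{n}+o\Bigl(\frac1n\Bigr).
\end{equation}
Moreover, $\Gamma>0$ if and only if the measures $\nu_\varphi$, $\varphi\in{\cal F}$, are not all equal.\\
(b) Let ${\cal F}$ be finite. Suppose that some $\varphi^*\in{\cal F}$ satisfies $\EE[G_n(\varphi)]-\EE[G_n(\varphi^*)]\ge n^{-C}$ for all other $\varphi\in{\cal F}$ and all large $n$. Let $\tilde\varphi$ minimize the predictive log loss of a held-out sample, averaged over all training subsets of size $n_1$ and all samples outside them. If $n_1\to\infty$ and $\log n_1=o(\log n)$, then for every $N$,
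\[
\EE[G_n(\tilde\varphi)]=\EE[G_n(\varphi^*)]+O(n^{-N}).
\]
\end{Theorem}

The opposite fluctuations of CV and $G$ at order $1/n$ are due to \citet{W2010}. What (a) adds is the exact condition under which they cause a loss. Under (F), the hypothesis of (b) holds whenever the expansion in Theorem 2(b) has a nonzero term for each pair of candidates. The use of a small training fraction follows \citet{Shao}, who used it to select linear models.

\section{Examples}

\subsection{Product of Two Parameters}

Let the model be ${\cal N}(w_1w_2,1)$ on $W=[-1,1]^2$, with $q={\cal N}(0,1)$. Then $\HH$ consists of the functions $\eta=zw_1w_2$. The process $\xi_n$ corresponds to $z_n=n^{-1/2}\sum_iX_i$, and $\OU=(\partial_z^2-z\partial_z)/2$.

The prior density of $\mu=w_1w_2$ is $\int_{|\mu|\le|s|\le1}\varphi(s,\mu/s)\,ds/|s|$. Splitting this integral at $|s|=|\mu|^{1/2}$ shows that it equals
\[
2\varphi(0,0)\{-\log|\mu|+\kappa(\varphi)+O(|\mu|^{1/2})\},
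\]
where
\[
\kappa(\varphi)=\int_{-1}^1\frac{\varphi(s,0)+\varphi(0,s)-2\varphi(0,0)}{2\varphi(0,0)|s|}\,ds.
\]
Thus $\lambda=1/2$ and $m=2$. The two points of ${\cal D}$ have mass $1/2$ each, so (F) holds.

Let $B(z)$ be the mean of $\log|x|$ for $x\sim{\cal N}(z,1)$. Differentiating the normal density gives $B''=1-zB'$, hence $B'(z)=e^{-z^2/2}\int_0^ze^{s^2/2}ds$. We have
\[
Z_\varphi=2\varphi(0,0)\sqrt{2\pi/t}\;e^{z^2/2}\{\tfrac12\log t-B(z)+\kappa(\varphi)+O(t^{-1/4})\}.
\]
Suppose that $\kappa=\kappa(\varphi)-\kappa(\varphi_0)\ne0$. This is so for any two different ridge priors $e^{-\gamma|w|^2/2}$. Then $\ell=0$ and
\[
\Psi=\frac{2\kappa}{\log t}+\frac{4\kappa B(z)+{\rm const}}{(\log t)^2}+\cdots.
\]
Theorems 1 and 2 give
\begin{align*}
n(\log n)^2\,\Delta\CV&=4\kappa B''(z_n)+o_p(1),\\
n(\log n)^2\,\Delta G&=4\kappa z_nB'(z_n)+o_p(1),\\
n(\log n)^2\,\EE[\Delta G]&=2\kappa+o(1).
\end{align*}
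Since $zB'(z)>0$ for $z\ne0$, the random and the average losses asymptotically prefer the same prior. However, $B''(z)<0$ exactly when $|z|$ exceeds the maximizer $z_*\approx1.307$ of $B'$. Hence CV and WAIC choose the worse prior with limiting probability $P(|z_n|>z_*)\approx0.19$, whatever the value of $\kappa\ne0$.

\subsection{Rank One Factorization}

Let the model be ${\cal N}(\mu,I_2)$ with $\mu=w_1\beta$, where $|w_1|\le1$ and $\beta=(w_2,w_3)$ lies in the unit disc. Let $q={\cal N}(0,I_2)$. The direction $e(w)$ can be identified with the unit vector $\omega=\mu/|\mu|$.

Integrating over $w_1$ first, we get
\[
\sqrt t\,Z_\varphi(t,0)\to\sqrt{2\pi}\int\varphi(0,\beta)\,\frac{d\beta}{|\beta|}.
\]
So $\lambda=1/2$ and $m=1$. The same calculation shows that $\nu_\varphi$ has density proportional to $\int_{-1}^1\varphi(0,s\omega)\,ds$ on the circle. In particular, (F) holds.

For the priors $e^{-\gamma w_2^2/2}$, different values of $\gamma$ give different measures $\nu_\varphi$. By Theorem 4(a), tuning $\gamma$ by CV or WAIC over any compact set with at least two points is asymptotically worse than fixing $\gamma$ arbitrarily in that set.

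\section{Basic Lemmas}

Put $\rho=2+\|\eta\|$. A {\it derivative} of $F(t,\eta)$ means any $(t\partial_t)^iD^jF$ with $i,j\ge0$, measured in the Hilbert--Schmidt norm. We call $F$ {\it tame} if each derivative is bounded by some power $\rho^C$, uniformly in $t\ge2$.

We use the resolution theorem \citep{Hironaka,Atiyah} in its standard form for learning theory \citep{W2009}. There are $\delta_0\in(0,1)$ and finitely many smooth maps $g:[0,r]^d\to W$, called charts, with the following properties. The number $r\le1$ may depend on the chart.
\begin{itemize}
\item Each $g$ is injective on the open cube, and the images cover $\{K\le\delta_0\}$.
\item $K(g(u))=u^{2k}$ and $|\det g'(u)|=u^h\times$ (a positive smooth function), for multi-indices $k\ne0$ and $h$.
\item For $F$ supported in $\{K\le\delta_0\}$, $\int_WF\varphi\,dw=\sum_g\int F(g(u))u^hb(u)\,du$. Here $b\ge0$ is $\varphi\circ g$ times a fixed smooth function that vanishes near the faces $u_j=r$.
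\end{itemize}
These charts come from resolving $K\prod_j\pi_j$, keeping the orthants that lie over $W$, and replacing $u_j$ by $u_j^2$ if necessary. In the regular case they come from the Morse lemma and polar coordinates.

Let $\lambda$ be the least of the numbers $(h_j+1)/(2k_j)$ over all charts, and let $m$ be the largest number of indices that attain it in one chart. Lemma 2 shows that this agrees with Section 3. In a chart with $m$ such indices we number them $1,\ldots,m$, and call $\{u_1=\cdots=u_m=0\}$ an {\it essential face}.

\begin{Lemma}
In each chart, $e(g(u))$ extends to a smooth map $e(u)$ from the closed cube to $\HH$. Consequently $e(w)$ is bounded, and ${\cal D}$ is the union over the charts of the sets $\{e(u):u^k=0\}$.
\end{Lemma}
\noindent(Proof of Lemma 1)
By condition (4), $\EE[Y(g(u))^2]\le Cu^{2k}$. Induction on $i$ and Fatou's lemma show that, for $i<k_j$, the derivative $\partial_j^i(Y\circ g)$ vanishes almost surely at each point with $u_j=0$. This derivative is a continuous linear functional of $Y$, so it vanishes on $\HH$.

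Hence $\eta(g(u))/u^k$ is smooth for every $\eta\in\HH$. By Taylor's formula with integral remainder, each of its derivatives is bounded by $C\|\eta\|$. Thus $e(u)$ is smooth. The other claims follow from compactness. (Q.E.D.)

\vskip3mm
Let $\sigma(\eta)=\max_{e\in{\cal D}}\langle e,\eta\rangle_+$, and let $\sigma_*(\eta)$ be the same maximum over those $e(u)$ with $u$ in an essential face.

The next lemma uses the classical Mellin transform method for Laplace integrals; see \citet{W2009} and \citet{Lin}. What we need in addition is that the upper and lower bounds have matching exponential growth in $\eta$.

\begin{Lemma}
There are an even integer $q_0$, a constant $C_0\ge2$, and smooth functions $Z_{\alpha,j}(\eta)$ with the following properties. The indices satisfy $\alpha\in{\mathbb N}/q_0$, $\alpha\ge\lambda$ and $0\le j<d$, with $j<m$ if $\alpha=\lambda$.\\
(a) Each derivative of $Z_{\alpha,j}$ is bounded by $\rho^Ce^{\sigma^2/4}$. For every $N$ and $t\ge\rho^{C_0}$, each derivative of
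\[
Z_\varphi(t,\eta)-\sum_{\alpha\le N}\sum_jt^{-\alpha}(\log t)^jZ_{\alpha,j}(\eta)
\]
is bounded by $t^{-N}\rho^Ce^{\sigma^2/4}$.\\
(b) For $t\ge\rho^{C_0}$, $Z_\varphi(t,\eta)\ge\rho^{-C}e^{\sigma_*^2/4}\,t^{-\lambda}(\log t)^{m-1}$.\\
(c) The measure $\nu_\varphi$ exists and is carried by the images of the essential faces. The leading coefficient $Z^*_\varphi=Z_{\lambda,m-1}$ satisfies
\[
Z_\varphi^*(\eta)=Z_\varphi^*(0)\,\EE[e^{\langle v_\varphi,\eta\rangle}]>0.
\]
The constants are uniform over compact families of priors.
\end{Lemma}
\noindent(Proof of Lemma 2)
(a) Take a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $0<\delta\le\delta_0/2$, let $Z^\delta$ be $Z_\varphi$ with the factor $\chi(K/\delta)$ inserted. For $0<\Re z<\lambda$,
\begin{equation}\label{eq:mellin}
\int_0^\infty t^{z-1}Z^\delta\,dt=\sum_g\int u^{h-2kz}\,b(u)\chi(u^{2k}/\delta)\,S_z(\langle e(u),\eta\rangle)\,du,
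\end{equation}
where $S_z(y)=\int_0^\infty s^{z-1}e^{-s+y\sqrt s}ds$ is Watanabe's fluctuation function. We have $S_z'=S_{z+1/2}$. Repeated integration by parts with $s\partial_s$ gives, for every $p$ and for $\Re z$ in a compact subset of $(0,\infty)$,
\[
|S_z(y)|\le C(1+|z|)^{-p}(1+|y|)^Ce^{y_+^2/4}.
\]

Integrate by parts $M$ times in each $u_j$ in eq.(\ref{eq:mellin}). There are no boundary terms. Each exponent increases by $M$, and the integral is multiplied by
\[
\pm\prod_{j=1}^d\prod_{i=1}^M(h_j+i-2k_jz)^{-1}.
\]
For large $M$, this continues eq.(\ref{eq:mellin}) meromorphically to $0<\Re z<N+1$. The poles lie in $({\mathbb N}/q_0)\cap[\lambda,\infty)$, where $q_0$ is a common multiple of the nonzero $2k_j$. Their order is at most $d$, and at most $m$ at $\lambda$. Away from the poles and from $\Re z=0$, the continuation and its $\eta$-derivatives are bounded by
\[
(1+|z|)^{-p}(\rho/\delta)^C\exp\Bigl(\tfrac14\max_{u^{2k}\le2\delta}\langle e(u),\eta\rangle_+^2\Bigr).
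\]
This holds in the Hilbert--Schmidt norm, since the $\eta$-derivatives are integrals of tensor products of $u$-derivatives of $e(u)$.

Apply Mellin inversion, and move the contour slightly to the right of $\Re z=N$. The residues give the terms of the expansion. They do not depend on $\delta$, because $Z_\varphi-Z^\delta$ is exponentially small in $t$ for fixed $\eta$ and $\delta$. On the remaining integral, $t\partial_t$ acts as multiplication by $-z$.

All these bounds hold for each fixed $\delta$. At a given $\eta$ we use them with $\delta=\rho^{-C_1}$. If $C_1$ is large, every $u$ with $u^{2k}\le2\delta$ is within $\rho^{-2}$ of $\{u^k=0\}$. By Lemma 1, $\langle e(u),\eta\rangle_+^2\le\sigma^2+C$ for such $u$. This gives the claimed bounds for the coefficients and for the remainder of $Z^\delta$.

Finally, if $C_0$ is large and $t\ge\rho^{C_0}$, then $-tK+\sqrt t\,\eta\le-t\delta/2$ on $\{K\ge\delta\}$. So each derivative of $Z_\varphi-Z^\delta$ is at most $(t\rho)^Ce^{-t\delta/2}\le t^{-N}\rho^{C'}$.

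(b) Choose $u^*$ in an essential face with $\langle e(u^*),\eta\rangle_+=\sigma_*$. Put $\tau=r/\rho^2$, $\gamma=1/(4\sum_jk_j)$ and $s=\sqrt t\,u^k$. We restrict the integral to the image of the following region.
\begin{itemize}
\item For $j>m$, $u_j$ lies in an interval of length $\tau/2$ that is contained in $[\tau/2,r]$ and is within $\tau$ of $u_j^*$.
\item For $2\le j\le m$, $t^{-\gamma}\le u_j\le\tau$.
\item $u_1$ is such that $1/\rho\le s-\sigma_*/2\le2/\rho$.
\end{itemize}
There $u_1^{k_1}\le\rho^Ct^{-1/4}$, so $u_1\le\tau$ if $C_0$ is large. Thus $|\langle e(u)-e(u^*),\eta\rangle|\le C/\rho$, and
\[
-s^2+s\langle e(u),\eta\rangle\ge\sigma_*^2/4-C.
\]
(If $\sigma_*=0$, use $s\le2/\rho$.) Moreover,
\[
u^hdu=\Bigl(\frac{s^2}t\Bigr)^\lambda\frac{ds}{k_1s}\prod_{j=2}^m\frac{du_j}{u_j}\prod_{j>m}u_j^{h_j-2\lambda k_j}du_j.
\]
Since $\log(\tau t^\gamma)\ge(\gamma/2)\log t$ for large $C_0$, the region has mass at least $\rho^{-C}t^{-\lambda}(\log t)^{m-1}$.

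(c) The leading Laurent coefficient of eq.(\ref{eq:mellin}) at $\lambda$ gives
\[
Z_\varphi^*(\eta)=\sum\frac1{(m-1)!\prod_{j\le m}2k_j}\int S_\lambda(\langle e(u),\eta\rangle)\,b(u)\prod_{j>m}u_j^{h_j-2\lambda k_j}du_j,
\]
where the sum and the integrals are over the essential faces. It is positive by (b). Repeat the calculation at $\eta=0$ with a smooth test function of $e(u)$ inserted. This shows that $\nu_\varphi$ is the normalized image under $e$ of the displayed measure on the faces, and (c) follows.

The prior entered each estimate only through its minimum and finitely many derivatives, which gives the uniformity. (Q.E.D.)

\begin{Lemma}
Each derivative of positive order of $\log Z_\varphi$ and of $\log Z^*_\varphi$ is bounded by $\rho^C$, uniformly in $t\ge2$ and over compact families of priors. In particular, $R$ and $\Psi$ are tame.
\end{Lemma}
\noindent(Proof of Lemma 3)
Put $s=\sqrt{tK(w)}$ and $B=\rho\sup_w\|e(w)\|$. The exponent $-s^2+s\langle e,\eta\rangle$ lies between $-2s^2-B^2/4$ and $-s^2/2+B^2/2$. Under the normalized integrand of $Z_\varphi$, the mean of $e^{s^2/4}$ is therefore at most
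\[
e^{B^2}Z_\varphi(t/4,0)/Z_\varphi(2t,0)\le Ce^{B^2},
\]
by Lemma 2. Hence $s^2/4>B^2+x$ has probability at most $Ce^{-x}$, and every moment of $s$ is bounded by $\rho^C$.

The derivatives of positive order of $\log Z_\varphi$ are tensor polynomials in the means of $s^p\langle e,\eta\rangle^ie^{\otimes j}$. This proves the bound for $\log Z_\varphi$, and letting $t\to\infty$ proves it for $\log Z^*_\varphi$. Lastly, $|R|\le\sup_W|\log(\varphi/\varphi_0)|$. (Q.E.D.)

\vskip3mm\noindent{\bf Definition.}
Write $F\prec\ve$ if, for $t\ge2$, each derivative of $F$ is bounded by
\[
\ve(t)\bigl(\rho\,e^{\sigma^2-\sigma_*^2}\bigr)^C.
\]
The weight in parentheses is bounded on bounded sets. Under (F), Lemma 2(c) gives $\sigma=\sigma_*$, so the weight is just $\rho$.

\begin{Lemma}
There are $\ve_i$ and $\psi_i$ as described in Theorem 1 such that $\psi_i\prec1$ and $\Psi-\sum_{i<I}\ve_i\psi_i\prec\ve_I$ for every $I\ge0$.
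\end{Lemma}
\noindent(Proof of Lemma 4)
First let $t\ge\rho^{C_0}$, so that $\ell(\eta)/\sqrt t$ is bounded. For $0\le x\le1$, put
\[
V_x=t^\lambda(\log t)^{1-m}\{(1-x)Z_{\varphi_0}+xe^{-c-\ell(\eta)/\sqrt t}Z_\varphi\}.
\]
By Lemma 2 and Taylor's formula for the exponential, $V_x$ has an expansion to all powers of $t$. Its monomials are $t^{-a}(\log t)^b=O(1)$ with $a\in{\mathbb N}/q_0$ and $1-m\le b\le d-m$. Its coefficients and remainders, with their derivatives, carry the factor $\rho^Ce^{\sigma^2/4}$. Both $V_x$ and its limit $V_x^*$ as $t\to\infty$ are at least $\rho^{-C}e^{\sigma_*^2/4}$.

Let $E_x=1-V_x/V_x^*$. Then $E_x\prec t^{-1/(2q_0)}$ if $m=1$, and $E_x\prec1/\log t$ if $m\ge2$. For every $J$,
\[
\Psi=\int_0^1\frac{V_1-V_0}{V_x}dx
=\int_0^1\Bigl\{\frac{V_1-V_0}{V_x^*}\sum_{j<J}E_x^j+\frac{V_1-V_0}{V_x}E_x^J\Bigr\}dx.
\]
In each quotient and each of its derivatives, the exponential factors combine into a power of $e^{\sigma^2-\sigma_*^2}$.

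If all coefficients of $V_1-V_0$ vanish, then $\Psi\prec t^{-N}$ for every $N$. Otherwise let $\ve_0$ be the first monomial with a nonzero coefficient $P(\eta)$. Both displayed quotients are then $\prec\ve_0$. Take $J$ large, insert the expansions in the finite sum, and collect terms. This gives the expansion of $\Psi$, with
\[
\psi_0=P\int_0^1\frac{dx}{V_x^*}\not\equiv0.
\]
If $m=1$, only finitely many monomials occur for each power of $t$. If $m\ge2$, those with $a>a_0$ are smaller than every $\ve_0/(\log t)^i$ and go into the remainders.

For $2\le t\le\rho^{C_0}$ we have $\ve_I(t)\ge\rho^{-C}$. The estimate then follows from Lemma 3 and $\psi_i\prec1$. (Q.E.D.)

\vskip3mm\noindent{\bf Definition.}
For a function $F(t,\eta)$ and $|\alpha|\le1$, put
\begin{align*}
H_F(\alpha)&=\frac1n\sum_{i=1}^nF\Bigl(n+\alpha,\frac{\sqrt n\,\xi_n+\alpha Y_i}{\sqrt{n+\alpha}}\Bigr)-F(n,\xi_n),\\
G_F&=F(n,\xi_n)-\EE_YF\Bigl(n+1,\frac{\sqrt n\,\xi_n+Y}{\sqrt{n+1}}\Bigr).
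\end{align*}

\begin{Lemma}
Let $F$ be tame, and let $F\prec\ve=t^{-a}(\log t)^b$. With the right sides evaluated at $(n,\xi_n)$,
\begin{align*}
nH_F(-1)&=(-t\partial_t+\OU)F+O_p(\ve/\sqrt n),\\
nG_F&=(-t\partial_t-\OU)F+O_p(\ve/\sqrt n),\\
n^2\{H_F(-1)+H_F(1)-H_F''(0)\}&=\tfrac1{12}\EE_YD^4F[Y^4]+O_p(\ve/\sqrt n).
\end{align*}
If $\ve=1$ or (F) holds, the remainders have this order in every $L^p$. The same bounds hold for their supremum over a family of $F$ with common constants.
\end{Lemma}
\noindent(Proof of Lemma 5)
Let $\Phi(t,y)=F(t,y/\sqrt t)$. Each derivative in $y$ produces a factor $t^{-1/2}$, and each $\partial_t$ produces $t^{-1}$. So the $j$th derivative of $\alpha\mapsto\Phi(n+\alpha,\sqrt n\,\xi_n+\alpha Y)$ is bounded by
\begin{equation}\label{eq:bound}
\ve(n)n^{-j/2}(1+\|Y\|)^j\,B_j(\|\xi_n\|+\|Y\|/\sqrt n).
\end{equation}
Here $B_j$ is an increasing function, which is a polynomial if $\ve=1$ or (F) holds. At $\alpha=0$, this derivative differs from $n^{-j/2}D^jF[Y^j]$ by at most $n^{-1/2}$ times a bound of the same form.

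The tensor $n^{-1}\sum_iY_i^{\otimes j}-\EE[Y^{\otimes j}]$ is a mean of independent centered elements of a Hilbert space. Its norm is $O(n^{-1/2})$ in every $L^p$. Also $\max_i\|Y_i\|/\sqrt n$ is bounded in every $L^p$. Hence
\begin{align*}
\sup_{|\alpha|\le1}|H_F^{(j)}(\alpha)|&=O_p(\ve n^{-j/2}),\\
n^{j/2}H_F^{(j)}(0)&=\EE_YD^jF[Y^j]+O_p(\ve/\sqrt n).
\end{align*}
For the first derivative we have the exact identities
\[
n\partial_t\Phi=t\partial_tF-\tfrac12DF[\xi_n],\qquad nH_F'(0)=t\partial_tF+\tfrac12DF[\xi_n].
\]
Taylor's formula with remainders of order three and six gives the first and third claims.

For the second claim, expand in $\alpha$ to second order and use $\EE[Y]=0$. On $\|Y\|\le\sqrt n$, the third derivative is controlled by eq.(\ref{eq:bound}). On the complement, tameness bounds it by a polynomial in $\|\xi_n\|$ and $\|Y\|$. That part contributes less than any power of $1/n$, because $\|Y\|$ has all moments. All bounds depend on $F$ only through its constants. (Q.E.D.)

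\vskip3mm
The last two lemmas are classical in substance. The first uses the method of \citet{Bergstrom}.

\begin{Lemma}
There are linear functionals $\Lambda_j$ on the tame functions of $\eta$, with $\Lambda_0F=\EE[F(\xi)]$, such that
\[
\EE[F(\xi_n)]=\sum_{j<J}n^{-j/2}\Lambda_jF+O(n^{-J/2}),
\]
uniformly over $F$ with common constants.
\end{Lemma}
\noindent(Proof of Lemma 6)
Put $\delta=n^{-1/2}$, $TF(\eta)=\EE[F(\eta+\delta Y)]$, $T_0F(\eta)=\EE[F(\eta+\delta\xi)]$ and $B=T-T_0$. These operators commute. Since $Y$ and $\xi$ have the same first two moments, Taylor's formula shows that $\delta^{-3j}B^jF$ is tame, uniformly in $0<|\delta|\le1$.

Expand $(T_0+B)^n$, and classify the terms by the position of the $J$th factor $B$, if there is one. This gives
\[
T^n=\sum_{j<J}\binom njB^jT_0^{n-j}+\sum_{i=J}^n\binom{i-1}{J-1}B^JT_0^{i-J}T^{n-i}.
\]
Apply both sides to $F$ at $\eta=0$. The left side becomes $\EE[F(\xi_n)]$. The normalized partial sums have bounded moments, so the second sum is $O(n^J\delta^{3J})=O(\delta^J)$.

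In the first sum,
\[
B^jT_0^{n-j}F(0)=\EE[(B^jF)(\sqrt{1-j\delta^2}\,\xi)].
\]
This is a smooth function of $\delta$ near zero, and it is $O(\delta^{3j})$. The factor $\binom nj$ is a polynomial of degree $j$ in $\delta^{-2}$. Taylor expansion in $\delta$ now defines the $\Lambda_j$ and completes the proof. (Q.E.D.)

\begin{Lemma}
For tame functions, $\EE[F_1(\xi)\OU F_2(\xi)]=\EE[F_2(\xi)\OU F_1(\xi)]$. Suppose that $F\not\equiv0$ is tame, $a\ge0$ and $(a+\OU)F=0$. Then $2a$ is an integer. Moreover, $F$ is constant if $a=0$, linear if $a=1/2$, and a quadratic form minus its mean if $a=1$.
\end{Lemma}
\noindent(Proof of Lemma 7)
Let $P_\tau F(\eta)=\EE[F(e^{-\tau/2}\eta+\sqrt{1-e^{-\tau}}\,\xi)]$ be Mehler's semigroup. Gaussian integration by parts gives the symmetry, and also $\partial_\tau P_\tau F=P_\tau\OU F$. Hence $F=e^{a\tau}P_\tau F$ and
\[
D^jF=e^{(a-j/2)\tau}P_\tau D^jF.
\]
Letting $\tau\to\infty$, we get $D^jF=0$ for $j>2a$ and $\EE[D^jF(\xi)]=0$ for $j<2a$. So $F$ is a polynomial of degree exactly $2a$, and the three special cases follow. (Q.E.D.)

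\section{Proofs of the Theorems}

\subsection{Proof of Theorem 1}

We have
\[
\sum_{j=1}^nf(X_j,w)+\alpha f(X_i,w)=(n+\alpha)K(w)-\sqrt n\,\xi_n(w)-\alpha Y_i(w).
\]
Writing posterior averages as ratios of values of $Z_\varphi$, we obtain $F_\varphi-F_{\varphi_0}=H_R$. In the same way $\Delta G=G_R$. For CV and $G$, these identities are Lemma 1 of \citet{W2015}.

Let $F=c+\ell(\eta)/\sqrt t$. Since $n^{-1}\sum_i(\sqrt n\,\xi_n+\alpha Y_i)=(n+\alpha)\xi_n/\sqrt n$, we have $H_F\equiv0$. Also $G_F=\ell(\xi_n)/(\sqrt n(n+1))$. Therefore
\begin{align*}
\Delta\CV&=H_\Psi(-1),\\
\Delta\WAIC&=-H_\Psi(1)+H_\Psi''(0),\\
\Delta G&=G_\Psi+\frac{\ell(\xi_n)}{\sqrt n(n+1)}.
\end{align*}

By Lemmas 3 and 4, Lemma 5 applies to $\Psi$ with $\ve=\ve_0$. Insert the expansion of Lemma 4, and use $-t\partial_t\ve_i=(a_i-b_i/\log t)\ve_i$. Since $\|\xi_n\|=O_p(1)$, we obtain eqs.(\ref{eq:CV})--(\ref{eq:CW}). Under (F) all bounds are polynomial in $\|\xi_n\|$, so they hold in $L^p$. (Q.E.D.)

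\subsection{Proof of Theorem 2}

For tame $F$, $\EE[G_F]=\EE[F(n,\xi_n)]-\EE[F(n+1,\xi_{n+1})]$. Also $\EE[\ell(\xi_n)]=0$. The functions $\Psi(t,\cdot)$ have common constants by Lemma 3, so Lemma 6 gives (a).

Under (F), each $\psi_i$ is tame, and so is $F=\Psi-\sum_{i<I}\ve_i\psi_i\prec\ve_I$. Lemma 5 gives $\EE[G_F]=O(\ve_I(n)/n)$. Applying Lemma 6 to each $\psi_i$ proves the first claim of (b).

Now take $J$ large. The terms with $j\ge1$ contribute $O(\ve_0(n)n^{-3/2})$ to $A(n)-A(n+1)$, and
\[
\ve_i(n)-\ve_i(n+1)=-\ve_i'(n)+O(\ve_i(n)/n^2).
\]
This is eq.(\ref{eq:EG2}). It carries over to CV because $\EE[\Delta\CV]=\EE[\Delta G_{n-1}]$, and to WAIC by eq.(\ref{eq:CW}) in $L^1$. (Q.E.D.)

\subsection{Proof of Theorem 3, Validity of the Regular Formula}

(a) Suppose that $t\Psi\to\psi$ pointwise. Then $\ve_0=O(1/t)$, and Theorems 1 and 2 give
\[
n^2\Delta\CV=(1+\OU)\psi(\xi_n)+o_p(1),\qquad n^2\EE[\Delta G]\to\EE[\psi(\xi)].
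\]
The first relation also holds for WAIC. Since $\xi$ has full support, the limit in law is a constant ${\cal M}$ exactly when $(1+\OU)(\psi-{\cal M})\equiv0$. By Lemma 7 and direct calculation, this means that $\psi$ is a quadratic form plus a constant and ${\cal M}=\EE[\psi(\xi)]$.

It remains to show that $n^2\Delta\CV\to{\cal M}$ is impossible when $\psi_0\not\equiv0$ and $t\ve_0(t)\to\infty$. Suppose that it holds. Let $\tilde\psi$ be the coefficient of $\ve_0/\log t$ in eq.(\ref{eq:Psi}), taken as zero if that scale is absent. By eq.(\ref{eq:CV}),
\[
\frac{n\Delta\CV}{\ve_0(n)}=(a_0+\OU)\psi_0(\xi_n)+\frac{\{(a_0+\OU)\tilde\psi-b_0\psi_0\}(\xi_n)+o_p(1)}{\log n}.
\]
The left side tends to zero. Hence $(a_0+\OU)\psi_0\equiv0$, and $a_0\in\{0,1/2,1\}$ by Lemma 7.

Multiplying by $\log n$, we next see that $(a_0+\OU)\tilde\psi-b_0\psi_0$ is a constant. This constant is zero unless $\ve_0=(\log t)/t$, and in that case $\EE[\psi_0(\xi)]=0$. Multiply by $\psi_0$ and take the Gaussian mean. By the symmetry of $\OU$, we get $b_0\EE[\psi_0(\xi)^2]=0$.

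Thus $b_0=0$, which leaves $a_0=0$ or $1/2$. If $a_0=0$, then $\psi_0$ is a nonzero constant, contrary to the choice of $c$. If $a_0=1/2$, then $\psi_0$ is a nonzero linear functional, contrary to the choice of $\ell$.

(b) By Lemma 2(c), $\log Z^*_{\varphi_0}$ is not a polynomial of degree at most two. So there is $\zeta\in\HH$ for which $\psi=D\log Z_{\varphi_0}^*[\zeta]$ is not affine. Scale $\zeta$ so that $|\zeta|<1$ on $W$, and put $\varphi=(1+\zeta)\varphi_0$. Then
\[
R=\log\bigl(1+t^{-1/2}D\log Z_{\varphi_0}[\zeta]\bigr).
\]
Hence $c=0$, $\ell=0$, $\ve_0=t^{-1/2}$ and $\psi_0=\psi$. By Theorem 1, both $n^{3/2}\Delta\CV$ and $n^{3/2}\Delta\WAIC$ converge in law to $(\frac12+\OU)\psi(\xi)$.

The function $\psi$ is tame by Lemma 3. If the limit were a constant $c'$, Lemma 7 would make $\psi-2c'$ linear, which is a contradiction. (Q.E.D.)

\subsection{Proof of Theorem 3, Regular Models}

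For $y$ in a small ball of $\HH$, the function $K-y$ has a unique minimum point $w(y)$. It is interior, nondegenerate and smooth in $y$. Laplace's method gives, uniformly on this ball,
\[
R(t,\sqrt t\,y)=\sum_{j<15}t^{-j}\theta_j(y)+O(t^{-15}),
\]
where the $\theta_j$ have bounded derivatives and $\theta_0$ is as in the theorem. Setting $y=\eta/\sqrt t$, we find $\ell=D\theta_0(0)$ and $t\Psi\to\frac12D^2\theta_0(0)[\eta^2]+\theta_1(0)$. So the condition in (a) holds.

Let $\bar y=\xi_n/\sqrt n$ and $s=\alpha/(n+\alpha)$. Up to a term independent of $\alpha$ and a uniform error $O_p(n^{-15})$, the function $H_R(\alpha)$ equals
\[
\tilde H(\alpha)=\frac1n\sum_{i=1}^n\sum_{j<15}(n+\alpha)^{-j}\theta_j(\bar y+s(Y_i-\bar y)).
\]
Both functions have third derivatives that are uniformly $O_p(1)$. A second difference with step $n^{-5}$ therefore shows that $H_R''(0)-\tilde H''(0)=O_p(n^{-5})$. Since $\tilde H^{(6)}=O_p(n^{-6})$ uniformly,
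\[
\Delta\CV-\Delta\WAIC=\tilde H^{(4)}(0)/12+O_p(n^{-5}).
\]

The terms with $j\ge1$ contribute $O_p(n^{-5})$ to $\tilde H^{(4)}(0)$. The term with $j=0$ has Taylor series $\sum_ph_ps^p/p!$, where
\[
h_p=\frac1n\sum_{i=1}^nD^p\theta_0(\bar y)[(Y_i-\bar y)^p]\to\EE\bigl[D^p\theta_0(0)[Y^p]\bigr]
\]
in probability, and $h_1=0$. The coefficients of $(\alpha/n)^4$ in $s^2,s^3,s^4$ are $3,-3,1$. Hence
\[
n^4\tilde H^{(4)}(0)/12=3h_2-h_3+h_4/12+o_p(1),
\]
which is eq.(\ref{eq:n4}). (Q.E.D.)

\subsection{Proof of Theorem 4}

(a) Let $\psi_\varphi=\log(Z_\varphi^*/Z_{\varphi_0}^*)$. By Lemma 2, every derivative of $R-\psi_\varphi$ tends to zero, uniformly on bounded sets and over ${\cal F}$. By Lemma 3, $R$ and $\psi_\varphi$ are tame with common constants. Lemma 5 with $F=R$ and $\ve=1$ gives
\[
\sup_{\varphi\in{\cal F}}\bigl\{|n\Delta\CV-\OU\psi_\varphi(\xi_n)|+|n\Delta G+\OU\psi_\varphi(\xi_n)|\bigr\}\to0
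\]
in probability, and likewise for WAIC. The supremum is bounded in $L^2$, so the convergence also holds in $L^1$. It follows that
\[
n\{G(\hat\varphi)-G(\varphi_0)\}-\max_{\varphi\in{\cal F}}\{-\OU\psi_\varphi(\xi_n)\}\to0\quad\mbox{in }L^1.
\]
The maximum is a continuous function of $\xi_n$ with polynomial growth. By Lemma 7, $\EE[\OU\psi_\varphi(\xi)]=0$. So eq.(\ref{eq:price}) holds with
\[
\Gamma=\EE\Bigl[\max_{\varphi\in{\cal F}}\{-\OU\psi_\varphi(\xi)\}\Bigr]\ge0.
\]

Each term in the maximum has mean zero, and $\xi$ has full support. Thus $\Gamma=0$ exactly when all the functions $\OU\psi_\varphi$ coincide. By Lemma 7, this means that the $\psi_\varphi$ differ by constants. By Lemma 2(c), it is equivalent to all $v_\varphi$ having the same law. Finally,
\[
\EE[\langle v_\varphi,\eta\rangle^p]=\EE[s^{p/2}]\int\langle e,\eta\rangle^p\,\nu_\varphi(de),
\]
and $\nu_\varphi$ has compact support. So the law of $v_\varphi$ and the measure $\nu_\varphi$ determine each other.

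(b) The log predictive densities of two priors $\varphi$ and $\varphi^*$ differ by at most $2\sup_W|\log(\varphi/\varphi^*)|$. The difference of their criteria is therefore a $U$-statistic of degree $n_1+1$ with a uniformly bounded kernel. Its mean is
\[
\EE[G_{n_1}(\varphi)]-\EE[G_{n_1}(\varphi^*)]\ge n_1^{-C}.
\]
By \citet{Hoeffding}, a $U$-statistic of degree $n_1+1$ whose kernel lies in an interval of length $B$ falls below its mean by $x$ or more with probability at most $\exp(-2\lfloor n/(n_1+1)\rfloor x^2/B^2)$. Hence
\[
P(\tilde\varphi\ne\varphi^*)\le\exp(-n^{1-o(1)}).
\]
The claim follows because $G(\tilde\varphi)-G(\varphi^*)$ is bounded. (Q.E.D.)

\section{Discussions}

\subsection{Role of the Full Support Condition}

Condition (F) cannot simply be dropped from Theorem 2(b). Let $W=[-1,1]\cup[2,4]$ and $q={\cal N}(0,I_2)$. Take the model ${\cal N}(\mu(w),I_2)$, with $\mu=(w^3,0)$ on the first interval and $\mu=(0,w-3)$ on the second. Let $\varphi_0=1$, and let $\varphi$ equal $1$ and $2$ on the two intervals.

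For $\eta=z\cdot\mu$ we have $0\le\Psi\le\log2$, $\ve_0=t^{-1/3}$ and
\[
\psi_0(z)=\sqrt{2\pi}\,e^{z_2^2/2}\Big/\int_\RR e^{-s^6/2+z_1s^3}ds.
\]
Theorem 1 gives $\Delta G=O_p(n^{-4/3})$. However, $\EE[\psi_0(\xi)]=\infty$. By Fatou's lemma,
\[
n^{1/3}\sum_{j\ge n}\EE[\Delta G_j]=n^{1/3}\EE[\Psi(n,\xi_n)]\to\infty.
\]
So $\EE[\Delta G]$ is not $O(n^{-4/3})$. Here the second interval supplies directions in ${\cal D}$ that lie outside the support of $\nu_{\varphi_0}$.

\subsection{Scope of the Results}

\citet{W2015} allows an open parameter set and assumes that the posterior concentrates. We take $W$ compact, as is usual for singular models, and need no concentration assumption. We do not treat priors that vanish or diverge on $\{K=0\}$, which can change $\lambda$.

All results are for a fixed true distribution. The functions $\psi_i$ depend on it, so Theorem 1 describes CV and WAIC but does not replace them with a plug-in criterion. The criterion of Theorem 4(b) needs no knowledge of $q$, $\lambda$ or $m$, but we do not claim that its guarantee is uniform in $q$.

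\section{Conclusion}

We extended the theory of predictive prior design from regular to singular models. The effects of a prior on CV, WAIC and the generalization loss are all determined by one function $\Psi$ and the Ornstein--Uhlenbeck operator. In regular models the leading random part of $\Delta\CV$ cancels. In singular models it may remain, and tuning by CV or WAIC can then be worse than not tuning. Models without relatively finite variance, and selection rules that work uniformly near singularities, remain to be studied.

\end{document}
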